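\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\mainmatter

\title{A Short Proof of Socially Optimal Pricing\\
in the Power-Law Model of Net Neutrality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof of Socially Optimal Pricing}
\authorrunning{}
\institute{}
\maketitle

\begin{abstract}
Should an Internet service provider (ISP) charge content providers (CPs)?
Deng, Feng and Papadimitriou studied this question in a congested two-sided
market with power-law types of finite mean and a concave, differentiable
consumer utility. Their main theorem gives the socially optimal prices: every
consumer should be served, and some CPs should be excluded exactly when CP
costs exceed a threshold. We give a short, self-contained proof of the full
theorem. Scale invariance expresses welfare through one concave function of
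one variable, and a single tangent line to that function settles both sides of
the market at once. The same argument proves their two theorems on ISP revenue.
\end{abstract}

\section{Introduction}

An ISP stands between two populations, those who produce content and those who
consume it. Each benefits from the presence of the other, and both suffer when
the network slows down. The fee charged to one side therefore affects everybody,
and it is not obvious that {\em net neutrality}, understood as a zero fee for
CPs, is efficient. Deng, Feng and Papadimitriou \cite{DFP} proposed a model in
which the efficient fees can be determined exactly. This paper shows that very
little calculation is needed to determine them.

\paragraph{The model.}
Consumers and CPs have power-law distributed types, and on each side those
above a cutoff take part. Speed is inversely proportional to traffic. Consumers
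have concave utility for content, while CPs earn in proportion to their
audience and have costs in proportion to their type. We use the model of
\cite{DFP} unchanged; Section~\ref{sec:model} lists the assumptions, which are
in force throughout.

\paragraph{Our results.}
Our contribution is a new proof of the main theorem of \cite{DFP}, which is
Theorem~\ref{thm:main} both there and here. The original proof differentiates
welfare in the consumer cutoff, which occurs as a limit of integration and also
inside the utility function, and finds the sign of the result by a chain of
estimates. It then differentiates in the CP cutoff. Revenue is treated by
separate computations of the same kind.

We never differentiate in the consumer cutoff. Instead we use two observations.
\begin{itemize}
\item The consumers above any cutoff are a rescaled copy of the whole
population. Hence welfare before CP costs has the form $pV(z/p)$, where $p$ is
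the fraction of consumers served, $z$ is normalized traffic, and $V$ is a fixed
concave function.
\item When $V$ is replaced by a tangent line, the denominator $p$ cancels.
All that remains is to maximize a quadratic.
\end{itemize}
The whole optimization is then the single line (\ref{eq:chain}). It applies to
revenue as well, with a different $V$; see Table~\ref{tab:main}.

We also deduce exactly when a zero CP fee is optimal
(Corollary~\ref{cor:zero}), and give short proofs of the two comparison theorems
of \cite{DFP}, which assume a fractional power utility
(Theorems~\ref{thm:cutoffs} and~\ref{thm:crossing}). We do not treat the
two-channel variant in the appendix of \cite{DFP}.

\begin{table}
\centering
\renewcommand{\arraystretch}{1.4}
\caption{One argument for three objectives (notation of Section~\ref{sec:model})}
\label{tab:main}
\begin{tabular}{c|c|c}
\hline
Objective & $V(r)$ & Some CPs are excluded iff\\ \hline
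Revenue, $c=0$ & $\lambda T_0r$ & $a>\lambda\bar X/2$\\
Revenue & $\phi(r\bar Yx_0)+\lambda T_0r$ & $a>a_R$\\
Welfare & $\E\,\phi(r\bar YX)+\lambda T_0r$ & $a>a_S$\\ \hline
\end{tabular}
\end{table}

\subsection*{Related Work}
The model and Theorems 1--5 are due to \cite{DFP}, apart from small adjustments
noted below. That paper contains the only earlier proofs we know of. For
two-sided markets in general see \cite{Arm,RT}, and for their use in the study
of net neutrality see \cite{ET}. Welfare and profit under congestion are
analyzed in \cite{MV}, and in \cite{WMX} for a different two-sided model, with
usage-based fees on both sides.

Our tools are standard. Scale invariance of power laws is surveyed in
\cite{New}, and $pV(z/p)$ is known in convex analysis as the {\em perspective}
of $V$ \cite{BV}. The nonnegative intercept of our tangent line is the geometric
form of the inequality $r\phi'(r)\le\phi(r)$, which \cite{DFP} also uses.
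Optimizing over participation and recovering prices afterwards follows
\cite{DFP}, and is developed generally in \cite{Weyl}. The last two rows of
Table~\ref{tab:main} illustrate Spence's observation \cite{Spence} that a
monopolist attends to the marginal consumer and a planner to the average one.

\section{The Model}\label{sec:model}

We recall the ingredients from \cite{DFP}, writing $\E[Z;A]$ for
$\E[Z\mathbf{1}_A]$.
\begin{itemize}
\item Types. A consumer's type $X$ has density $x^{-\gamma}$ on $[x_0,\infty)$
and a CP's type $Y$ has density $y^{-\beta}$ on $[y_0,\infty)$. Here
$\gamma,\beta>2$, and $x_0,y_0$ make each total mass one. The means are
$\bar X=\frac{x_0^{2-\gamma}}{\gamma-2}=\frac{\gamma-1}{\gamma-2}x_0$ and
$\bar Y=\frac{y_0^{2-\beta}}{\beta-2}$. Put $T_0=\bar X\bar Y$.

\item Participation. The participants are those with $X\ge x_t$ and $Y\ge y_t$,
for cutoffs $x_t\ge x_0$ and $y_t\ge y_0$. We define $p,u,s\in(0,1]$ by
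\[
p=\Pr[X\ge x_t],\qquad
u^2\bar X=\E[X;X\ge x_t],\qquad
s^2\bar Y=\E[Y;Y\ge y_t].
\]
Thus $u=1$, $p=1$ and $x_t=x_0$ are equivalent. Choosing $y_t$ is the same as
choosing $s$, since $y_t=y_0s^{-2/(\beta-2)}$.

\item Traffic. At traffic $T$ the speed is $T_0/T$, and types $x$ and $y$
interact with intensity $xy\,T_0/T$. So $T=(T_0/T)\,u^2\bar X\,s^2\bar Y$, that
is, $T=T_0us$. The content received by a consumer of type $x$ and the audience
of a CP of type $y$ are therefore
\[
N_x=x\bar Ys/u\qquad\text{and}\qquad M_y=y\bar Xu/s .
\]

\item Utilities. A participating consumer gets $\phi(N_x)-c$ and a participating
CP gets $\lambda M_y-ay-by$. Here $b,c$ are the ISP's fees, $a\ge0$ is the CP
cost, and $\lambda>0$.\footnote{The proofs of Theorems~\ref{thm:rev}
and~\ref{thm:main} also work verbatim for $\lambda=0$ if $\phi$ is strictly
increasing.} The function $\phi:[0,\infty)\to[0,\infty)$ is nondecreasing and
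concave. It is differentiable on $(0,\infty)$, as the formulas of \cite{DFP}
require; by concavity $\phi'$ is then continuous.

\item Prices. Fees {\em support} the cutoffs if all participants have
nonnegative utility and, on a side where someone is excluded, the cutoff type
has utility zero. This is the pricing rule used in \cite{DFP}. It reads
\begin{equation}\label{eq:prices}
\begin{aligned}
c&\le\phi(N_{x_t}), &&\text{with equality if }u<1,\\
b&\le\lambda\bar Xu/s-a, &&\text{with equality if }s<1.
\end{aligned}
\end{equation}
A negative fee is a subsidy. The ISP's revenue is
$\mathcal R=cp+b\bar Ys^2$.

\item Abbreviations. We put $\alpha=a\bar Y$ and, for $r>0$,
\[
\mu(r)=\frac{\E[X\phi'(r\bar YX)]}{\bar X},\qquad
\nu(r)=\frac{x_0\phi'(r\bar Yx_0)}{\bar X}
      =\frac{\gamma-2}{\gamma-1}\,\phi'(r\bar Yx_0).
\]
The two cost thresholds are $a_S=\frac12\bar X(\lambda+\mu(1))$ and
$a_R=\frac12\bar X(\lambda+\nu(1))$.
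\end{itemize}

\section{Revenue Maximization}

We first record what an unregulated ISP does, without and then with a
membership fee. Appendix~\ref{app:rev} obtains both results from the argument
for Theorem~\ref{thm:main}, which does not depend on them.

\begin{theorem}\label{thm:free}
Subject to $c=0$, the revenue-maximizing CP fee is $b=\lambda\bar X-a$ when
$a\le\lambda\bar X/2$, and $b=a$ otherwise.
\end{theorem}

\begin{theorem}\label{thm:rev}
When the ISP chooses both fees, revenue is maximized exactly at $x_t=x_0$,
$s=s^*$, $c=\phi(s^*\bar Yx_0)$ and $b=b^*$, where:
\begin{itemize}
\item if $a\le a_R$, then $s^*=1$ and $b^*=\lambda\bar X-a$;
\item if $a>a_R$, then $s^*$ is the unique root in $(0,1)$ of
$\bar X(\lambda+\nu(s))=2as$, and
\[
b^*=\Big(\frac{2\lambda}{\lambda+\nu(s^*)}-1\Big)a .
\]
\end{itemize}
\end{theorem}

The statement in \cite{DFP} prints $\frac{\gamma-1}{\gamma-2}$ in the last
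formula. The proof there arrives at $\frac{\gamma-2}{\gamma-1}$, as we do.

\section{Socially Optimal Pricing}

Fees are transfers, so social welfare depends only on the cutoffs:
\begin{equation}\label{eq:welfare}
\begin{aligned}
\mathcal S&=\E[\phi(N_X);X\ge x_t]+\E[\lambda M_Y-aY;Y\ge y_t]\\
          &=\E[\phi(X\bar Ys/u);X\ge x_t]+\lambda T_0us-\alpha s^2 .
\end{aligned}
\end{equation}

\begin{theorem}\label{thm:main}
Welfare is maximized exactly at $x_t=x_0$ and $s=\hat s$. Here $\hat s=1$ if
$a\le a_S$, and otherwise $\hat s$ is the unique root in $(0,1)$ of
\begin{equation}\label{eq:root}
\bar X(\lambda+\mu(s))=2as .
\end{equation}
The fees supporting this optimum are those with $c\le\phi(\hat s\bar Yx_0)$ and
\[
b\le\lambda\bar X-a\quad\text{if }a\le a_S,\qquad
b=\Big(\frac{2\lambda}{\lambda+\mu(\hat s)}-1\Big)a\quad\text{if }a>a_S .
\]
\end{theorem}

\begin{proof}
Let $V(r)=\E\,\phi(r\bar YX)+\lambda T_0r$ for $r\ge0$. This function is
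nonnegative and concave, and it is finite because $\phi$ grows at most linearly.
On $(0,\infty)$ it has the continuous derivative $V'=T_0(\lambda+\mu)>0$, by
dominated convergence, since
$0\le X\phi'(r\bar YX)\le X\phi'(\varepsilon\bar Yx_0)$ for $r\ge\varepsilon$.
So (\ref{eq:root}) says $V'(s)=2\alpha s$, and $a\le a_S$ says
$V'(1)\ge2\alpha$. If $a>a_S$, then $V'(s)-2\alpha s$ is strictly decreasing,
positive near $0$ and negative at $1$. Hence $\hat s$ is well defined.

\smallskip\noindent{\em Rescaling.}
Let $t=x_t/x_0$. Since $\Pr[X\ge x]=(x/x_0)^{1-\gamma}$, the law of $X$ given
$X\ge x_t$ is the law of $tX$. Comparing means gives $t=u^2/p$. The first term of
(\ref{eq:welfare}) thus equals $p\,\E\,\phi\big((us/p)\bar YX\big)$, and so
\[
\mathcal S=pV(us/p)-\alpha s^2 .
\]

\noindent{\em The tangent line.}
Let $k+mr$ be the tangent to $V$ at $\hat s$. It lies above $V$, so
$k\ge V(0)\ge0$. Its slope $m$ is positive, and either $m=2\alpha\hat s$, or
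$\hat s=1$ and $m\ge2\alpha$. In both cases $\hat s$ is the only maximizer of
$ms-\alpha s^2$ on $(0,1]$. As $p,u\le1$,
\begin{equation}\label{eq:chain}
pV(us/p)-\alpha s^2\;\le\;kp+mus-\alpha s^2\;\le\;k+ms-\alpha s^2
\;\le\;k+m\hat s-\alpha\hat s^2 .
\end{equation}
All three are equalities when $p=u=1$ and $s=\hat s$. The second is strict if
$u<1$, and the third is strict if $s\ne\hat s$. This identifies the maximizer.

The fees are given by (\ref{eq:prices}) with $u=1$ and $s=\hat s$. When $a>a_S$
we substitute $\bar X/\hat s=2a/(\lambda+\mu(\hat s))$ from (\ref{eq:root}).
\qed
\end{proof}

Let $\hat y$ be the CP cutoff corresponding to $\hat s$. The formulas of
\cite[Theorem~3]{DFP} are those above, written out using
\[
\hat s\bar Y=\sqrt{\frac{\bar Y\hat y^{2-\beta}}{\beta-2}}
\qquad\text{and}\qquad
\bar X\mu(s)=\int_{x_0}^\infty\phi'(s\bar Yx)\,x^{1-\gamma}\,dx .
\]

\subsection{Comparison of the Two Cutoffs}

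Let $y^*$ be the cutoff corresponding to $s^*$. With a fractional power utility,
an ISP that excludes any CPs excludes too many.

\begin{theorem}\label{thm:cutoffs}
Let $\phi(r)=r^\theta$ with $0<\theta<1$. Then $a_R<a_S$, and $\hat y<y^*$ for
every $a>a_R$.
\end{theorem}

\begin{proof}
The ratio $\mu/\nu$ is the constant $\E[X^\theta]/x_0^\theta>1$, so $a_R<a_S$.
If $a_R<a\le a_S$, then $s^*<1=\hat s$. If $a>a_S$, the decreasing function
$\bar X(\lambda+\mu(s))-2as$ is positive at $s^*$ and zero at $\hat s$. In both
cases $s^*<\hat s$, which means $\hat y<y^*$. \qed
\end{proof}

\subsection{Welfare Comparison}

By Theorem~\ref{thm:main}, {\em full participation} ($u=s=1$) is optimal exactly
when $a\le a_S$. This is the outcome that represents net neutrality in the
welfare comparison of \cite{DFP}. A zero CP fee, however, supports it only when
$a\le\lambda\bar X$. For the zero fee itself the answer is as follows.

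\begin{corollary}\label{cor:zero}
The social optimum can be supported with $b=0$ if and only if either
{\rm(i)} $a\le\min\{a_S,\lambda\bar X\}$, or
{\rm(ii)} $a>\lambda\bar X$ and $\mu(\lambda\bar X/a)=\lambda$.
If $\phi$ is strictly concave, at most one value of $a$ satisfies {\rm(ii)}.
\end{corollary}

\begin{proof}
By (\ref{eq:prices}) we need either $\hat s=1$ and $a\le\lambda\bar X$, or
$\hat s=\lambda\bar X/a<1$. The first alternative is (i). The second says that
$\lambda\bar X/a$ is a root of (\ref{eq:root}) in $(0,1)$, as such a root exists
only when $a>a_S$. This is (ii). Finally, strict concavity makes $\mu$ strictly
decreasing. \qed
\end{proof}

It remains to rank full participation against revenue maximization. The two
outcomes coincide for $a\le a_R$. Beyond that point, for fractional powers, the
ranking changes exactly once (the proof is in Appendix~\ref{app:crossing}).

\begin{theorem}\label{thm:crossing}
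Let $\phi(r)=r^\theta$ with $0<\theta<1$. There is a unique $\bar a>a_R$ such
that full participation gives strictly more welfare than revenue maximization
for $a_R<a<\bar a$, and strictly less for $a>\bar a$.
\end{theorem}

\section{Conclusion and Further Work}

The three pricing theorems of \cite{DFP} are instances of the one inequality
(\ref{eq:chain}). Two questions about its reach seem natural.
\begin{enumerate}
\item The CP distribution enters only through $s$, because costs and fees are
linear in the type. Is there an equally short argument when CPs also have fixed
costs?
\item The speed law enters through $T=T_0us$. Which speed laws from queueing
theory admit a similar tangent bound?
\end{enumerate}

\appendix
\section*{Appendix}

\section{Proofs of Theorems 1 and 2}\label{app:rev}

The construction of $\hat s$ and the bound (\ref{eq:chain}) use only that $V$ is
nonnegative and concave, with a positive continuous derivative on $(0,\infty)$.
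We apply them to two more such functions.

\begin{proof}[of Theorem~\ref{thm:free}]
Let $V(r)=\lambda T_0r$. For $c=0$, (\ref{eq:prices}) gives
\[
\mathcal R\le\lambda T_0us-\alpha s^2=pV(us/p)-\alpha s^2,
\]
with equality exactly when $b=\lambda\bar Xu/s-a$. By (\ref{eq:chain}), with $0$
in place of $\mu$, the right side is largest exactly at $u=1$, with $s=1$ if
$a\le\lambda\bar X/2$ and $s=\lambda\bar X/(2a)$ otherwise. The fee $c=0$ is
allowed at $u=1$ because $\phi\ge0$. The corresponding values of $b$ are
$\lambda\bar X-a$ and $a$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:rev}]
Let $V(r)=\phi(r\bar Yx_0)+\lambda T_0r$, so that $V'=T_0(\lambda+\nu)$. Since
$x_t/x_0=u^2/p$, we have $N_{x_t}=(us/p)\bar Yx_0$. Hence (\ref{eq:prices}) gives
$\mathcal R\le pV(us/p)-\alpha s^2$, with equality exactly when both fees are at
their upper bounds. By (\ref{eq:chain}), with $\nu$ in place of $\mu$, the right
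side is largest exactly at $u=1$ and $s=s^*$. There the upper bounds are
$c=\phi(s^*\bar Yx_0)$ and $b=\lambda\bar X/s^*-a=b^*$. \qed
\end{proof}

\section{Proof of Theorem 5}\label{app:crossing}

In \cite{DFP} the uniqueness of $\bar a$ is inferred from the fact that both
welfare levels decrease in $a$. That alone does not exclude several crossings,
so we examine their difference directly.

\begin{proof}
Put $A=\bar Y^\theta\,\E[X^\theta]$, $C=(\bar Yx_0)^\theta<A$ and
$L=\lambda T_0$. For $a>a_R$, the value $s=s^*$ is determined by
\[
2\alpha=\theta Cs^{\theta-2}+L/s ,
\]
which is a decreasing bijection between $s\in(0,1)$ and $a\in(a_R,\infty)$.
Welfare under revenue maximization minus welfare under full participation is
\[
D=\alpha(1-s^2)-A(1-s^\theta)-L(1-s).
\]
We substitute for $\alpha$ and use
$1-s^\theta=\theta(1-s)\int_0^1(s+\tau(1-s))^{\theta-1}d\tau$ to get
\[
\frac{2D}{\theta s^{\theta-1}(1-s)}
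=C\Big(1+\frac1s\Big)+\frac{L(1-s)}{\theta s^\theta}
-2A\int_0^1\Big(1-\tau+\frac{\tau}{s}\Big)^{\theta-1}d\tau .
\]
The first two terms decrease strictly in $s$. The integral lies in $(0,1]$ and
increases in $s$, because $\theta<1$. So the right side decreases strictly and
continuously, from $+\infty$ as $s\to0$ to $2(C-A)<0$ as $s\to1$. It has exactly
one zero, and $\bar a$ is the corresponding cost. Thus $D<0$ for
$a_R<a<\bar a$ and $D>0$ for $a>\bar a$. \qed
\end{proof}

\end{document}
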